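# How Narrow a Basin Can Quantization-Aware Training Recover? Gradients at Quantized Weights Search the River

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization (PTQ) picks low-bit weights from local information at a trained model. Quantization-aware training (QAT) keeps training with gradients taken at the rounded weights. Li, Ma and Cui proved that QAT returns to the low-loss basin around a river when the basin is wider than the grid spacing $\Delta$. We determine how far this width requirement can be lowered for a curve of minimizers in $\mathbb R^d$.

If the valley widens downstream, straight-through QAT travels along the river and deploys every sufficiently close grid point, each for a time inversely proportional to its distance from the river. On typical instances it therefore recovers basins of width $\Delta^{d/(d-1)}$. This is optimal, because narrower basins contain no grid point. The exact threshold for Hessian-based PTQ is the larger width $\Delta^{2d/(2d-1)}$, and no fixed number of higher derivatives closes the gap. We also find the exact order of the recovery time. In the plane the widening condition is sharp: when the two diagonal Hessian entries change in opposite directions, small-step QAT stays within a bounded number of cells forever.

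## 1 Introduction

A trained network is usually deployed with its weights on a grid. PTQ selects the grid point by rounding, or by minimizing a quadratic model of the loss at the checkpoint [7, 14]. QAT with the straight-through estimator (STE) [2] updates latent full-precision weights with the gradient at their rounded values. QAT costs much more, so one would like to know which solutions it can reach that PTQ cannot.

Li, Ma and Cui [9] study this question geometrically. Their loss has a *river* of good solutions, surrounded by a low-loss *basin* of radius $R$ and then by steep *valley walls*. They give a planar example in which the Hessian proxy selects a point outside the basin. They also prove that STE with step size $\eta$ enters the basin in $O(1/\eta)$ steps, because the walls push the latent weights inward.

That recovery theorem needs a river-width condition. For a round basin and a uniform grid of spacing $\Delta$, the condition implies $R>\sqrt d\,\Delta$. In such a basin, rounding any point of the river already succeeds. Thus the theorem does not separate QAT from PTQ at a fully trained checkpoint. It also leaves open the regime $R\ll\Delta$, where the basin contains only scattered grid points, typically many cells from the checkpoint. An inward push cannot reach them.

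We show that STE reaches them by a second mechanism. The rounded weights oscillate across the river, and the oscillation produces a slow drift along it. The drift slows down near good grid points, and it cannot skip one. For a typical widening valley around a curve of minimizers, we obtain the following sharp thresholds.

| Method | Narrowest basin reached | Case $d=2$ |
|---|---|---|
| Round-to-nearest | $\Delta$ | $\Delta$ |
| Best Hessian-based PTQ | $\Delta^{2d/(2d-1)}$ | $\Delta^{4/3}$ |
| Best PTQ using $p$ derivatives | $\Delta^{d/(d-1+1/p)}$ | $\Delta^{2p/(p+1)}$ |
| STE-based QAT | $\Delta^{d/(d-1)}$ | $\Delta^{2}$ |
| Exhaustive search | $\Delta^{d/(d-1)}$ | $\Delta^{2}$ |

The paper makes three contributions.

- We prove a lower bound for every PTQ rule that uses a fixed number of derivatives at the checkpoint, together with a matching rule (Theorem 1).
- We prove a deterministic recovery theorem with no lower bound on the basin width (Theorem 2). It gives the optimal threshold and matching bounds on the first-entry time (Corollary 1).
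- We prove a converse in the plane (Theorem 3). On an open class of valleys, which includes a small matrix factorization loss, a width of order $\Delta$ is necessary however long QAT runs.

### 1.1 Related Work

**PTQ and lattice points.** AdaRound [14] and GPTQ [7] are built on quadratic proxies. Saab, Zhang and Zhang [16] give lower bounds on layerwise calibration error. Our lower bound concerns what local derivatives reveal about a nonquadratic loss. Unlike the example in [9], it applies to every way of using the Hessian. The matching rule searches a thin region around an approximation of the river, in the spirit of Elkies' method for finding rational points near curves [6].

**Theory of straight-through estimators.** Li et al. [10] bound the loss of averaged latent weights. Eamaz [5] proves a sharp $O(\Delta^2)$ bound on the average deployed excess loss for last-layer training. Long, Yin and Xin [13] show that optimal quantized weights recur in a planted two-layer model. Nagel et al. [15] describe oscillation between adjacent levels. Xu et al. [18] observe that residence times in such a two-cell oscillation are approximately inversely proportional to the gradient magnitudes. Their balance is the closest precursor of our residence-time law. Our result concerns transport across order $1/\Delta$ cells, which leads to deployed losses polynomially smaller than $\Delta^2$.

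**Motion along valleys.** The river-valley picture comes from Wen et al. [17]. Noise [3, 11] and deterministic oscillation [1] are known to move unquantized training along a manifold of minimizers through third derivatives of the loss. Javed et al. [8] argue for a similar flattening effect in QAT by modeling quantization as noise. Our drift comes from the same Taylor term, but we analyze the actual rounding dynamics. Theorem 3 shows that these dynamics can fail to move toward flatter minima.

## 2 Widening River-valley Landscapes

Let $d\ge2$ and $n=d-1$. The river is $\mathcal M=\gamma(I)$, where $\gamma$ is a smooth injective unit-speed curve in $\mathbb R^d$ and $I$ is a compact interval containing $[0,1]$ in its interior. The unit length is only a normalization. The checkpoint is $w_{\rm fp}=\gamma(0)=0$, and the loss $f$ is smooth on a bounded neighborhood of $\mathcal M$. Write
$$
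\tau(s)=\gamma'(s),\qquad H(s)=\nabla^2f(\gamma(s)),\qquad r(w)=\operatorname{dist}(w,\mathcal M).
$$
For $w$ near $\mathcal M$, let $s(w)$ be the parameter of the nearest river point. The basin of radius $R$ is $\mathcal T_R=\{w: r(w)\le R\}$.

**Assumption 1 (River of minimizers).** Both $f$ and $\nabla f$ vanish on $\mathcal M$. There are $0<\mu\le L$ such that $\mu\|v\|^2\le v^\top H(s)v\le L\|v\|^2$ for all $s\in I$ and $v\perp\tau(s)$.

Near the river and away from its ends, $f\asymp r^2$ and $\|\nabla f\|\asymp r$. For every small $R$, this is an instance of the geometry in [9, Assumption 1], with the Euclidean metric, $\epsilon_{\rm flat}=O(R^2)$ and $c_\perp=\mu R/2$.

**Assumption 2 (Widening valley).** For every $s\in I$, each $(d-1)\times(d-1)$ principal submatrix of $H'(s)$ is negative definite.

In words, once any one weight is frozen, the loss in the remaining weights becomes flatter downstream. In the plane the condition reads $H'_{11}<0$ and $H'_{22}<0$. The river may be curved, and the condition survives small smooth deformations of the valley.

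Differentiating $\nabla f(\gamma(s))=0$ twice gives
$$
H\tau=0,\qquad \tau^\top H'\tau=0. \tag{1}
$$
Under Assumption 2, therefore, no coordinate of $\tau$ vanishes. After reflecting coordinates, we assume $\tau_i(s)\ge\tau_*>0$ for all $i$ and $s$.

**Example 1 (A normalized neuron).** Suppose $f(\lambda w)=f(w)$ for all $\lambda>0$, as under weight normalization. Let the unit vector $\tau$ be a zero-loss minimizer whose Hessian is positive definite on $\tau^\perp$. Up to a translation, the river is $\gamma(s)=(1+s)\tau$, and $H(s)=H(0)/(1+s)^2$. Assumption 2 holds exactly when no coordinate of $\tau$ is zero.

**Example 2 (Factorization).** The loss $(w_1^2+w_2^2-1)^2$ is the matrix factorization loss of [9] with a $1\times2$ factor. On its circle of minimizers, $H_{11}=8w_1^2$ and $H_{22}=8w_2^2$. For $(w_1w_2-1)^2$, we have $H_{11}=2w_2^2$ and $H_{22}=2w_1^2$ on the river. In both cases $H'_{11}H'_{22}<0$ away from the axes, so Assumption 2 fails.

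**Typical instances.** A particular river may hit or avoid the grid for arithmetic reasons, so we state thresholds for a small random perturbation of an arbitrary widening valley. Fix $f_0$ satisfying both assumptions and an integer $p\ge2$. Write $w=(x,y)\in\mathbb R\times\mathbb R^n$, and define the loss and grid by
$$
f(x,y)=f_0(x,\;y-\alpha x-\omega x^p),\qquad \mathcal Q=\Delta(\xi+\mathbb Z^d). \tag{2}
$$
The tilt $\alpha$ and bend $\omega$ are uniform on $[-a,a]^n$, the offset $\xi$ is uniform on $[0,1)^d$, and all three are independent. We fix $a\in(0,1/2]$ small enough that, by continuity, all these losses satisfy both assumptions with common constants. The notation $\mathcal M,\mathcal T_R,L$ then refers to the perturbed loss. Almost surely, no grid point lies exactly on the river.

Throughout, $\Delta$ is sufficiently small. The constants $c,C>0$ may change from line to line. They depend on the landscape, including $d$, and on $p$ and $a$. They do not depend on $\Delta$, $R$, the random draws or the step sizes.

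## 3 Quantization in Basins Narrower than the Grid

Define
$$
R_p=\Delta^{d/(n+1/p)},\qquad R_\infty=\Delta^{d/n},
$$
so that $R_\infty\ll R_p\ll\Delta$. All proofs are in the appendices.

### 3.1 The Limit of Derivative-based PTQ

In model (2), the nearest rounding of $w_{\rm fp}$ is uniform in a cube of side $\Delta$. It lies in $\mathcal T_R$ with probability $O((R/\Delta)^n)$. Derivatives allow a better choice, because they indicate where the river goes.

An *order-$p$ PTQ rule* is any measurable, possibly randomized, rule that outputs a grid point from the grid, $R$, and the derivatives of $f$ at $w_{\rm fp}$ of order at most $p$. Its computation is unrestricted.

**Theorem 1 (Sharp threshold for PTQ).** *Consider model (2).*

*(a) If $R\le R_p$, every order-$p$ rule outputs a point of $\mathcal T_R$ with probability at most $C(R/R_p)^{n/2}$. This remains true if the rule knows $f_0$ and $\alpha$.*

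*(b) If $R\le\Delta$, some order-$p$ rule outputs a point of $\mathcal T_R$ with probability at least $1-C(R_p/R)^{n+1/p}$. For $p=2$, one such rule minimizes the damped proxy $q^\top(H(0)+\lambda \mathrm{Id})q$ over $\mathcal Q$, with $\lambda$ a suitable constant multiple of $R$.*

The checkpoint is an exact minimizer, so full-precision gradient descent does not move it. Part (a) therefore also covers any amount of such fine-tuning followed by PTQ.

### 3.2 QAT Searches the River

Let $Q$ round each coordinate to the nearest level of $\mathcal Q$, with a fixed tie rule in each coordinate. The STE iteration is
$$
w_{k+1}=w_k-\eta_k\nabla f(q_k),\qquad q_k=Q(w_k). \tag{3}
$$
For $0<S\le1$ and $q\in\mathcal Q$, define the passage index and the residence time
$$
N(S)=\inf\{k: s(w_k)\ge S\},\qquad \Theta_S(q)=\sum_{k<N(S),\ q_k=q}\eta_k .
$$
We stop the run at $N(1)$. The main theorem is deterministic.

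**Theorem 2 (QAT deploys every grid point close to the river).** *Let Assumptions 1 and 2 hold, suppose $\mathcal Q\cap\mathcal M=\emptyset$, and put $K=L\sqrt d/\mu$. Let $s(w_0)=0$ and $r(w_0)\le K\Delta$. Let the step sizes satisfy $0<\eta_k\le 1/(4L)$ and $\sum_k\eta_k=\infty$. Then:*

*(a) $N(1)<\infty$. For all $k\le N(1)$, we have $r(w_k)\le K\Delta$ and $s(w_k)\ge-C\Delta$.*

*(b) Every grid point $q$ satisfies $\Theta_1(q)\le C/r(q)$.*

*(c) Every grid point $q$ with $r(q)\le c\Delta$ and $0\le s(q)\le1-\Delta$ is deployed, and*
$$
\Theta_{s(q)+\Delta}(q)\ge c/r(q).
$$

Thus STE spends time of order $f(q)^{-1/2}$ at each good grid point it passes. If a basin of radius $R\le c\Delta$ contains even one grid point on this stretch, STE enters that basin, however small $R$ is.

For typical instances, let $T=\inf\{k<N(1): q_k\in\mathcal T_R\}$ be the first-entry time. We write $X\asymp_{\mathbb P}b$ when both $X/b$ and $b/X$ are bounded in probability as $\Delta\to0$.

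**Corollary 1 (Optimal width and recovery time).** *In model (2), run STE from $w_{\rm fp}$ with a constant step $\eta\le1/(4L)$, and let $R\le c\Delta$.*

*(a) We have*
$$
\mathbb P(T<\infty)\ge1-C(R_\infty/R)^n,\qquad 
\mathbb P(\mathcal T_R\cap\mathcal Q\ne\emptyset)\le C(R/R_\infty)^n .
$$

*(b) If $R/R_\infty\to\infty$ and $R/\Delta\to0$, then*
$$
\eta T\asymp_{\mathbb P}
\begin{cases}
R^{-1}\log(\Delta/R), & d=2,\\
\Delta^{d-2}R^{-(d-1)}, & d\ge3.
\end{cases}
$$

*(c) If $d=2$, the fraction of indices $k<N(1)$ with $q_k\notin\mathcal T_R$ is $O_{\mathbb P}\big(\log(\Delta/R)/\log(1/\Delta)\big)$.*

For $R_\infty\ll R\ll R_p$, every order-$p$ PTQ rule fails with probability tending to one, while QAT succeeds on the same instances. In the plane, the corresponding loss scales are $\Delta^2$ for rounding, $\Delta^{8/3}$ for the best Hessian-based rule, and $\Delta^4$ for the best QAT iterate.

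Part (b) shows that the $O(1/\eta)$ time bound of [9] cannot extend to narrow basins. Part (c) shows that in the plane the gain is not confined to rare iterates. For example, all but a vanishing fraction of the iterates lie in the basin of radius $\Delta/\log(1/\Delta)$.

If the basin has an exactly flat floor, STE also stops by itself.

**Corollary 2 (Flat basin).** *In model (2), let $0<\varrho\le c\Delta$ and $\tilde f=(\max\{\sqrt f-\varrho,0\})^2$. Run STE on $\tilde f$ from $w_{\rm fp}$ with a constant step $\eta\le1/(4L)$. With probability at least $1-C(R_\infty/\varrho)^n$, the iterates become constant after finitely many steps, with $\tilde f(q_k)=0$.*

**Remark.** STE decouples on a sum of $m$ planar losses of this kind in separate variables. By a union bound, with probability at least $1-Cm\Delta^2/\varrho$ it stops at a deployed point within $C\sqrt m\,\varrho$ of the $m$-dimensional product river. The exponent $2$ therefore occurs in every even dimension.

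### 3.3 Failure of QAT without Widening

If $d=2$ and $H'_{11}(0)H'_{22}(0)>0$, then Assumption 2 holds on a suitably oriented arc through the checkpoint. The opposite sign stops the search.

**Theorem 3 (Pinning).** *Let $d=2$, let Assumption 1 hold, and suppose $H'_{11}(0)H'_{22}(0)<0$. There is $\eta_*>0$, independent of $\Delta$, such that for every offset $\xi$ and all step sizes $0<\eta_k\le\eta_*$, STE started at $w_{\rm fp}$ satisfies*
$$
\sup_k\|w_k-w_{\rm fp}\|\le C\Delta .
$$
*Consequently, for a uniformly random offset, $\mathbb P(T<\infty)\le CR/\Delta$.*

Apart from the degenerate case $H'_{11}H'_{22}=0$, one sign thus decides whether the planar recovery threshold is $\Delta^2$ or $\Delta$. Both losses in Example 2 are pinned. For $(w_1w_2-1)^2$, this happens even where moving along the river would strictly decrease the only nonzero Hessian eigenvalue.

## 4 Discussion

STE acts on two time scales. Over time $\eta k$ of order one, it corrects the displacement normal to the river, as shown in [9]. Over times of order $1/\Delta$ and longer, it can move along the river. In a widening valley this motion reaches the same width threshold as exhaustive search, while no fixed number of derivatives at the checkpoint does. In a pinned valley, the requirement $R\gtrsim\Delta$ cannot be improved.

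**Limitations.** We assume exact gradients, a one-dimensional river of exact minimizers, and a fine grid in fixed dimension. The theorem of [9] allows sloped and higher-dimensional rivers, so ours does not subsume it. Higher-dimensional rivers are covered here only as products, and the converse is proved only for $d=2$. Theorem 1 does not restrict methods that move the grid or evaluate the loss away from the checkpoint. We make no empirical claim about large networks.

## Appendix A: Proofs in Section 3.1

### A.1 Grid points near the river

Since $\tau_1>0$, the river of $f_0$ is a graph $y=\phi(x)$. The river in model (2) is the graph of
$$
\psi(x)=\phi(x)+\alpha x+\omega x^p .
$$
Extend $\phi$ to a Lipschitz function on $\mathbb R$. For any measurable $G\ge0$ not depending on $\xi$, averaging over the offset gives
$$
\mathbb E_\xi\sum_{q\in\mathcal Q}G(q)=\Delta^{-d}\int G(w)\,dw. \tag{4}
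$$

Put $x_j=\Delta(\xi_1+j)$. Let $\theta_j\in[-\frac12,\frac12)^n$ represent $\psi(x_j)/\Delta-(\xi_2,\dots,\xi_d)$ modulo $\mathbb Z^n$. For $x_j$ in the range of the river,
$$
u_j=(x_j,\ \psi(x_j)-\Delta\theta_j)
$$
is a grid point with $r(u_j)\le\Delta\|\theta_j\|$. These points are distinct. For $x_j\ge0$ they satisfy $x_j-C\Delta\le s(u_j)\le x_j/\tau_*+C\Delta$. Hence, for $C\Delta\le S\le1$, there is a deterministic set $J_S$ of at least $cS/\Delta$ indices for which $0\le s(u_j)\le S-\Delta$.

The next lemma uses the standard pairwise independence of a random arithmetic progression [4, 12].

**Lemma 1.** *Let $C\Delta\le S\le1$. For bounded measurable $g\ge0$ on $[-\frac12,\frac12)^n$ with $\int g>0$,*
$$
\mathbb P\Big(\sum_{j\in J_S}g(\theta_j)\le\frac{|J_S|}2\int g\Big)\le C\,\frac{\Delta}{S}\,\frac{\int g^2}{(\int g)^2}. \tag{5}
$$
*In particular, for all $0<S\le1$ and $0<R\le\Delta/2$,*
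$$
\mathbb P\big(\text{no }q\in\mathcal Q\text{ has }r(q)\le R\text{ and }0\le s(q)\le S-\Delta\big)\le\frac{C\Delta^d}{SR^n}. \tag{6}
$$

*Proof.* Condition on $\xi_1$ and $\omega$. Modulo $\mathbb Z^n$ we have $\theta_j=b_j+j\alpha+\beta$. Here $b_j$ is fixed, and $\beta=\xi_1\alpha-(\xi_2,\dots,\xi_d)$ is uniform on the torus and independent of $\alpha$.

If $\alpha$ were uniform on $[-\frac12,\frac12]^n$, the $\theta_j$ would be uniform and pairwise independent, and Chebyshev's inequality would give (5). The actual law of $\alpha$ has density at most $(2a)^{-n}$, which only changes the constant.

For (6), let $g$ be the indicator of $\|\theta\|\le R/\Delta$. When $S<C\Delta$, the bound is trivial after enlarging its constant. ∎

### A.2 Proof of Theorem 1

**Part (a).** Since $\nabla f_0(w)=O(\|w\|)$, changing $\omega$ changes $f(w)$ by $O(\|w\|^{p+1})$. The derivatives of order at most $p$ at the origin therefore do not depend on $\omega$. Condition on $\alpha$, $\xi$ and the rule's randomness. The output $q=(x,y)$ is then fixed, and $\omega$ is still uniform. Success requires
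$$
\|y-\phi(x)-\alpha x-\omega x^p\|\le CR. \tag{7}
$$

Let $M=(R_p/R)^{1/2}\ge1$. If $|x|^p\ge MR$, then (7) confines $\omega$ to a ball of radius $C/M$. This has probability at most $CM^{-n}$.

If $|x|^p<MR$, then (7) places $q$ in the set
$$
\{(x,y): |x|^p<MR,\ \|y-\phi(x)-\alpha x\|\le CMR\}.
$$
By (4), this set contains a grid point with probability at most $C(MR)^{n+1/p}\Delta^{-d}=CM^{-n-1/p}$. Adding the two bounds proves (a).

**Part (b).** The matrix $\nabla^2_{yy}f(0)$ is invertible, because $H(0)$ is positive semidefinite with kernel spanned by $\tau(0)$, and $\tau_1(0)\ne0$. Differentiate the identity $\nabla_yf(x,\psi(x))=0$ up to $p-1$ times. This determines the Taylor polynomial $\hat\psi$ of $\psi$ of degree $p-1$ from the permitted derivatives. The rule outputs a grid point minimizing
$$
\|y-\hat\psi(x)\|+|x|^p .
$$

Set $S^p=R/C_0$ for a large constant $C_0$. By (6), except with probability $C\Delta^d/S^{1+np}=O((R_p/R)^{n+1/p})$, there is a grid point $u$ with $0\le s(u)\le S$ and $r(u)\le S^p$. Since $\|\psi(x)-\hat\psi(x)\|\le C|x|^p$ near zero, the score of $u$ is at most $CS^p$. The output has no larger score, so its distance from the river is at most $C_1S^p$, with $C_1$ independent of $C_0$. Take $C_0\ge C_1$.

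For the damped proxy, take $p=2$ and $\lambda=S^2$, and let $P$ be the projection onto $\tau(0)^\perp$. The same point $u$ satisfies $\|u\|\le CS$ and $\|Pu\|\le CS^2$, so its proxy value is at most $CS^4$. A minimizer $q$ therefore has $\|Pq\|\le CS^2$ and $\|q\|\le CS$. Hence $r(q)\le\|Pq\|+C\|q\|^2\le CS^2$, which is at most $R$ for large $C_0$. ∎

## Appendix B: Proofs in Section 3.2

Write $u\succ v$ if $u_i>v_i$ for every $i$, and define $\prec$ and $\succeq$ similarly. By (1) and Taylor's theorem, uniformly in $s$,
$$
\nabla f(\gamma(s)+u)=H(s)u+O(\|u\|^2), \tag{8}
$$
$$
\langle\tau(s),\nabla f(\gamma(s)+u)\rangle=\tfrac12u^\top H'(s)u+O(\|u\|^3). \tag{9}
$$

### B.1 Two lemmas

**Lemma 2 (Confinement).** *Let Assumption 1 hold and $\eta_k\le1/(4L)$. Suppose $r(w_k)\le K\Delta$ and $s(w_k)$ lies in a fixed compact subset of the interior of $I$. Then*
$$
r(w_{k+1})\le K\Delta,\qquad \|w_{k+1}-w_k\|\le C\eta_k\Delta,\qquad |s(w_{k+1})-s(w_k)|\le C\eta_k\Delta^2 .
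$$

*Proof.* Let $\pi=\gamma(s(w_k))$, and evaluate $H$ and $\tau$ there. Put $z=w_k-\pi$ and $e=q_k-w_k$. Then $z\perp\tau$ and $\|He\|\le L\sqrt d\,\Delta/2=\mu K\Delta/2$. By (8),
$$
w_{k+1}-\pi=(\mathrm{Id}-\eta_kH)z-\eta_kHe+O(\eta_k\Delta^2).
$$
The norm of the right side is at most
$$
(1-\eta_k\mu)K\Delta+\tfrac12\eta_k\mu K\Delta+C\eta_k\Delta^2\le K\Delta .
$$
The step-length bound follows from (8). Finally, $s$ is smooth near $\pi$ and $\nabla s(w_k)$ is a bounded multiple of $\tau$. In the expansion of $s(w_{k+1})-s(w_k)$, the linear term is $O(\eta_k\Delta^2)$ by (9), and the remainder is $O(\eta_k^2\Delta^2)$. ∎

**Lemma 3 (Downstream drift).** *Under Assumptions 1 and 2, there is $c>0$ such that, whenever $\|u\|\le c$, $u\not\succ0$ and $u\not\prec0$,*
$$
\langle\tau(s),\nabla f(\gamma(s)+u)\rangle\le-c\|u\|^2 .
$$

*Proof.* The unit vectors with $u\not\succ0$ and $u\not\prec0$ form a compact set. By (9), it suffices to show $u^\top H'(s)u<0$ on this set for every $s\in I$.

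If $u$ has a zero coordinate, this is Assumption 2. Otherwise $u$ has coordinates of both signs. Since $\tau\succ0$, there are $t_-<0<t_+$ such that each vector $u+t_\pm\tau$ is nonzero and has a zero coordinate. By (1), the function
$$
t\mapsto(u+t\tau)^\top H'(u+t\tau)
$$
is affine. It is negative at $t_-$ and $t_+$, and hence at $0$. ∎

### B.2 Proof of Theorem 2

**Step 1: Dividing the run into phases.** Put $K_1=(K+1)/\tau_*$. If $r(w)\le K\Delta$, each coordinate of $Q(w)-\gamma(s(w))$ has magnitude at most $(K+\frac12)\Delta$. Thus, for $\sigma\in I$,
$$
\begin{aligned}
s(w)\ge\sigma+K_1\Delta&\ \Longrightarrow\ Q(w)\succ\gamma(\sigma),\\
s(w)\le\sigma-K_1\Delta&\ \Longrightarrow\ Q(w)\prec\gamma(\sigma).
\end{aligned} \tag{10}
$$

Let $s_0=-K_1\Delta$. Let $s_1<s_2<\cdots$ be the later parameters at which some coordinate of $\gamma$ equals a grid level. Consecutive gaps are at most $\Delta/\tau_*$, and an interval of length $\Delta$ contains at most $2d$ of these crossings. Write $\pi_j=\gamma(s_j)$. In each coordinate, no level lies strictly between $\pi_{j-1}$ and $\pi_j$. Therefore every grid point $q$ satisfies
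$$
q\succ\pi_{j-1}\ \Longrightarrow\ q\succeq\pi_j. \tag{11}
$$

By (10), $q_0\succ\pi_0$. Set $k_1=0$ and $k_{j+1}=\inf\{k\ge k_j: q_k\succ\pi_j\}$. Phase $j$ is the possibly empty set
$$
F_j=\{k: k_j\le k<k_{j+1},\ k<N(1)\}.
$$

**Step 2: Progress within a phase.** We prove by induction on $k$ that, for $k\in F_j$,
$$
r(w_k)\le K\Delta,\qquad |s(w_k)-s_j|<K_1\Delta,\qquad 
\langle\tau(s_j),w_{k+1}-w_k\rangle\ge c\eta_k\|q_k-\pi_j\|^2. \tag{12}
$$

The first inequality holds by hypothesis at $k=0$. For $k>0$ it follows from Lemma 2, since the induction hypothesis gives $-2K_1\Delta\le s(w_{k-1})<1$. Also $s(w_k)<1$, so by (10) no phase with $s_j\ge1+K_1\Delta$ has ended by time $k$. Hence $k$ belongs to a well-defined phase with $s_j\le1+C\Delta$.

By the definition of the phase, $q_k\not\succ\pi_j$. Suppose that $q_k\prec\pi_j$. By (11), $q_{k_j}\succeq\pi_j$, so $q_k\prec q_{k_j}$. Rounding is monotone in each coordinate, so $w_k\prec w_{k_j}$. This gives
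$$
\langle\tau(s_j),w_k-w_{k_j}\rangle<0,
$$
which contradicts (12) summed over the earlier steps of the phase.

Thus neither $q_k\succ\pi_j$ nor $q_k\prec\pi_j$ holds. Now (10) gives the second inequality in (12), and hence $\|q_k-\pi_j\|\le C\Delta$. Lemma 3 gives the third. This completes the induction.

All iterates in $F_j$, and their successors, lie within $C\Delta$ of $\pi_j$. Summing (12) yields
$$
\sum_{k\in F_j}\eta_k\|q_k-\pi_j\|^2\le C\Delta. \tag{13}
$$
Since $\pi_j$ is not a grid point and $\sum_k\eta_k=\infty$, each phase is finite. There are finitely many phases, so $N(1)<\infty$. Together with (12) and Lemma 2, this proves (a).

**Step 3: Upper bound on residence times.** By (13), the total step size that phase $j$ spends on points with $\|q-\pi_j\|\ge\Delta/2$ is at most $C/\Delta$. Every deployed point has $r(q)\le C\Delta$, so each of these points receives at most $C/r(q)$.

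At most one grid point $q$ has $\|q-\pi_j\|<\Delta/2$. Let $t$ be the total step size spent on it in the phase. Sum (3) over the phase and use $\|\nabla f(q_k)\|\le C\Delta$ at the other points:
$$
t\,\|\nabla f(q)\|\le C\Delta+\frac C\Delta\cdot C\Delta\le C .
$$
By (8), $\|\nabla f(q)\|\ge\mu r(q)/2$, so again $t\le C/r(q)$.

A grid point occurs only in phases with $\|q-\pi_j\|\le C\Delta$, and there are $O(1)$ such phases. This proves (b).

**Step 4: No close grid point is skipped.** Let $q^*$ be a grid point with $r^*=r(q^*)\le\Delta$ and $s^*=s(q^*)\in[0,1-\Delta]$. Evaluate $H$ and $\tau$ at $s^*$, and put $P=\mathrm{Id}-\tau\tau^\top$.

Let $k''=N(s^*+\Delta/5)$, and let $k'$ be the last earlier index with $s(w_{k'})\le s^*$. By Lemma 2, for $k'\le k\le k''$,
$$
-C\Delta^2\le s(w_k)-s^*\le\Delta/5+C\Delta^2 .
$$
On this range define $z_k=w_k-q^*$ and $v_k=q_k-q^*$. Both have norm at most $C\Delta$. Since $q^*-\gamma(s^*)\perp\tau$, we have $\langle\tau,z_k\rangle=s(w_k)-s^*+O(\Delta^2)$. Therefore
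$$
|\langle\tau,z_k\rangle|\le\Delta/4,\qquad \langle\tau,z_{k''}-z_{k'}\rangle\ge\Delta/6. \tag{14}
$$

Because $v_k\in\Delta\mathbb Z^d$, we have $\Delta\|v_k\|\le\Delta\|v_k\|_1\le\|v_k\|^2$. Also $\|z_k-v_k\|_\infty\le\Delta/2$. Hence
$$
\langle Pz_k,v_k\rangle\ge\|v_k\|^2-\tfrac\Delta2\|v_k\|_1-\tfrac\Delta4\|v_k\|\ge\tfrac14\|v_k\|^2. \tag{15}
$$

By (8), $\nabla f(q_k)=Hv_k+e_k$ with $\|e_k\|\le C(r^*+\Delta\|v_k\|)$. Let $H^\dagger$ be the pseudoinverse, so that $H^\dagger H=P$. Put $V_k=\frac12z_k^\top H^\dagger z_k$, which lies in $[0,C\Delta^2]$. Using (15) and $\eta_kL\le1/4$, for small $\Delta$ we obtain
$$
\begin{aligned}
V_{k+1}-V_k&\le-\eta_k\langle Pz_k,v_k\rangle+\tfrac12\eta_k^2L\|v_k\|^2+C\eta_k\Delta\|e_k\|\\
&\le-\big(\tfrac18-C\Delta\big)\eta_k\|v_k\|^2+C\eta_k\Delta r^*\\
&\le-\tfrac1{16}\eta_k\|v_k\|^2+C\eta_k\Delta r^* .
\end{aligned}
$$
Let $t=\sum\eta_k$ and $A=\sum\eta_k\|v_k\|^2$, with both sums over $k'\le k<k''$. Telescoping gives
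$$
A\le C\Delta^2+C\Delta r^*t. \tag{16}
$$

On the other hand, (14), (9) and (16) give
$$
\frac\Delta6\le\sum\eta_k|\langle\tau,\nabla f(q_k)\rangle|\le C\big(A+(r^*)^2t\big)\le C\Delta^2+C\Delta r^*t .
$$
For small $\Delta$, it follows that $r^*t\ge c_1$ for a constant $c_1>0$. Then (16) improves to $A\le C_2\Delta r^*t$.

Whenever $q_k\ne q^*$, we have $\|v_k\|\ge\Delta$. The total step size spent away from $q^*$ is therefore at most $A/\Delta^2\le C_2(r^*/\Delta)t$. If $r^*\le\Delta/(2C_2)$, at least $t/2\ge c_1/(2r^*)$ is spent at $q^*$. Since $k''\le N(s^*+\Delta)$, this proves (c). ∎

### B.3 Proofs of Corollary 1 and Corollary 2

*Proof of Corollary 1.* The first bound in (a) follows from Theorem 2(c) and (6) with $S=1$. The second follows from (4), since $\mathcal T_R$ has volume at most $CR^n$.

For (b) and (c), we first estimate travel times for $C\Delta\le S\le1$. Put $\ell=\log(\Delta/R)$ if $n=1$, and $\ell=1$ otherwise.

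Every point deployed before $N(S)$ has $r(q)\le C\Delta$ and $-C\Delta\le s(q)\le S+C\Delta$. Theorem 2(b), identity (4) and integration over normal sections give
$$
\mathbb E\big[\eta\,\#\{k<N(S): q_k\notin\mathcal T_R\}\big]\le CS\Delta^{-d}\int_R^{C\Delta}t^{n-2}\,dt\le CS\Delta^{-2}\ell. \tag{17}
$$
In the other direction, the last bound of Lemma 2 gives
$$
\eta N(S)\ge cS\Delta^{-2}. \tag{18}
$$

For $n=1$ and large $S/\Delta$, we improve (18). With $c\le1/2$ as in Theorem 2(c), take
$$
g(\theta)=|\theta|^{-1}\mathbf 1\{(\Delta/S)^{1/2}\le|\theta|\le c\}.
$$
Then $\int g\ge\frac12\log(S/\Delta)$ and $\int g^2\le2(S/\Delta)^{1/2}$. Applying Theorem 2(c) to the points $u_j$ gives $\eta N(S)\ge(c/\Delta)\sum_{j\in J_S}g(\theta_j)$. By (5), with probability at least $1-C(\Delta/S)^{1/2}$,
$$
\eta N(S)\ge cS\Delta^{-2}\log(S/\Delta). \tag{19}
$$
Part (c) follows from (17) and (19) with $S=1$, and Markov's inequality.

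For (b), put $S_*=\Delta^d/R^n$. The hypotheses say that $\Delta\ll S_*\ll1$. Fix a large $M$. By (6) and Theorem 2(c), $T<N(MS_*)$ with probability at least $1-C/M$. By (4), the expected number of grid points in $\mathcal T_R$ with $-C\Delta\le s(q)\le S_*/M+C\Delta$ is at most $C/M+o(1)$. Hence
$$
\mathbb P\big(N(S_*/M)\le T<N(MS_*)\big)\ge1-C/M-o(1).
$$

Every deployed point before time $T$ is outside $\mathcal T_R$. Thus (17) with $S=MS_*$ and Markov's inequality bound $\eta T$ from above. Inequality (18), or (19) when $n=1$, with $S=S_*/M$ bounds it from below. For $n=1$ we use $S_*/\Delta=\Delta/R$. Since $M$ is arbitrary, $\eta T\asymp_{\mathbb P}S_*\Delta^{-2}\ell$, which is (b). ∎

*Proof of Corollary 2.* Where $f>\varrho^2$, we have $\nabla\tilde f=(1-\varrho/\sqrt f)\nabla f$. Elsewhere $\nabla\tilde f=0$. Consider an auxiliary STE run on $f$ with
$$
\eta_k=\begin{cases}\eta\big(1-\varrho/\sqrt{f(q_k)}\big),&f(q_k)>\varrho^2,\\ \eta,&\text{otherwise.}\end{cases}
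$$
These step sizes take finitely many positive values, so Theorem 2 applies. The two runs agree until the first $k$ with $f(q_k)\le\varrho^2$. From then on, the run on $\tilde f$ is constant and has zero deployed loss.

Near the river, $f\le Lr^2$. Apply (6) with $S=1$ and $R=\varrho/\sqrt L$, followed by Theorem 2(c). Such an index $k$ then exists with the stated probability. ∎

## Appendix C: Proof of Theorem 3

If $\tau(0)$ were parallel to a coordinate axis, (1) would make a diagonal entry of $H'(0)$ vanish. After reflecting and possibly exchanging the coordinates $(x,y)$, we may therefore assume that
$$
\tau_1,\tau_2\ge\tau_*>0,\qquad H'_{11}\le-c,\qquad H'_{22}\ge c
$$
along the river in a fixed neighborhood of the origin. We argue up to the first exit from a smaller fixed neighborhood. The resulting $O(\Delta)$ bound shows that no exit occurs.

Take $\eta_*\le1/(4L)$. By Lemma 2, $r(w_k)\le K\Delta$, and every step has length at most $h=C\eta_*\Delta$. Decrease $\eta_*$ so that $h<\tau_*\Delta/8$.

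Both coordinates increase along the river at rate at least $\tau_*$. This gives the following fact for points $w,w'$ in our neighborhood that are within $K\Delta$ of the river:

> $(*)$ If some coordinate of $w'-w$ is at most $2\Delta$, and some coordinate is at least $-2\Delta$, then $\|w'-w\|\le C\Delta$.

Indeed, the first condition gives $s(w')-s(w)\le C\Delta$, and the second gives $s(w')-s(w)\ge-C\Delta$.

**Step 1: The latent weights follow a staircase.** Extend the local river to the graph of an increasing bijection of $\mathbb R$. Let $A_+$ be the set of $w$ for which $Q(w)$ lies strictly above this graph, and let $A_-$ be its complement. Moving left or up preserves $A_+$. Moving right or down preserves $A_-$.

Apply (8) at the river point nearest to $q_k$. The gradient $\nabla f(q_k)$ is either zero or within angle $O(\Delta)$ of the outward normal. Hence a step from $A_+$ moves weakly right and down, and a step from $A_-$ moves weakly left and up. Define
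$$
E=\{w:\operatorname{dist}(w,A_+)\le h,\ \operatorname{dist}(w,A_-)\le h\}.
$$

This set is invariant. Suppose $w_k\in E\cap A_+$ and the step is $v$. Then $\operatorname{dist}(w_k+v,A_+)\le\|v\|\le h$. Since $A_-+v\subseteq A_-$, we also have $\operatorname{dist}(w_k+v,A_-)\le\operatorname{dist}(w_k,A_-)\le h$. The case $w_k\in E\cap A_-$ is symmetric.

A step that changes sides ends in $E$. So, up to and including the first entry into $E$, all steps start on the same side. The two coordinates of $w_k-w_0$ then have weakly opposite signs, and $(*)$ gives $\|w_k-w_0\|\le C\Delta$. If $E$ is never entered, the claimed bound follows. Otherwise, let $\bar w=(\bar x,\bar y)$ be the entry point.

**Step 2: No column can be crossed from left to right.** Fix a grid level $b$ of the first coordinate near $\bar x$. Let $\pi$ be the river point with first coordinate $b$, and evaluate $\tau$ and $H'$ there. In the column $|x-b|<\Delta/2$, the sets $A_+$ and $A_-$ are separated by a horizontal line $y=y_b$. Since $2h<\Delta/4$, every point of $E$ with $|x-b|\le\Delta/4+h$ satisfies $|y-y_b|\le h$.

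Suppose that, after entering $E$, the iterates pass from $x\le b-\Delta/4$ to $x\ge b+\Delta/4$. Let $k''$ be the first index completing such a passage, and let $k'$ be the last earlier index with $x\le b-\Delta/4$. All of $w_{k'},\dots,w_{k''}$ satisfy $|x-b|\le\Delta/4+h$. Therefore
$$
\langle\tau,w_{k''}-w_{k'}\rangle\ge\tau_*\Delta/2-2h>0 .
$$

At each of these indices, however, $q_k-\pi=(0,t_k)$ with $|t_k|\le C\Delta$. By (9),
$$
\langle\tau,w_{k+1}-w_k\rangle=-\eta_k\big(\tfrac12H'_{22}t_k^2+O(|t_k|^3)\big)\le0 .
$$
This is a contradiction. The interval $[\bar x,\bar x+2\Delta]$ contains $[b-\Delta/4,b+\Delta/4]$ for some level $b$, so all later iterates have $x\le\bar x+2\Delta$.

**Step 3: No row can be crossed from top to bottom.** Repeat Step 2 with the coordinates exchanged. A downward passage through the middle half of a row would strictly decrease $\langle\tau,w_k\rangle$. Within the row, $q_k-\pi=(t_k,0)$, so (9) and $H'_{11}\le-c$ make this quantity nondecreasing. Hence all later iterates have $y\ge\bar y-2\Delta$.

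By $(*)$, every later iterate is within $C\Delta$ of $\bar w$. Together with Step 1, this proves the uniform bound.

Finally, $T<\infty$ requires a grid point in $\mathcal T_R\cap\{\|w\|\le C\Delta\}$. This set has area at most $CR\Delta$, so (4) gives $\mathbb P(T<\infty)\le CR/\Delta$. ∎
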